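# Single-Index Quantile Regression with a Diverging Number of Binary Covariates: The Size of the Identified Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the partially linear single-index quantile model when all covariates in the index are binary. The index is then not identified, and we ask how far it is from being identified as the number $s$ of relevant covariates diverges. Let the link be non-periodic, with Hölder smoothness $r\ge 2$. For all but a vanishing fraction of coefficient vectors, the identified set has radius $\Lambda_r^{-s+o(s)}$, where

$$\Lambda_r=(2^{t}-2)\,2^{v}+3^{v},\qquad t=\lceil r\rceil,\quad v=r-t+1 .$$

For integer $r$ the base is $2^{r+1}-1$. Thus, with two derivatives, each further relevant covariate divides the radius by seven on average. The linear coefficients and the relevant variables are identified exactly, in any ambient dimension. For integer $r$ and independent symmetric covariates, we also find the optimal exponent of the estimation error in the single-index model when $n$ is exponentially larger than $4^{rs}$. It has three regimes, and it is unchanged in ultra-high dimension.

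**Keywords:** Discrete covariates, high-dimensional data, minimax rate, partial identification, subset sums.

## 1. Introduction

Many high-dimensional data sets consist of indicators, such as genetic markers in a backcross, diagnosis codes, or answers to a questionnaire. They are often summarized by a weighted score, whose effect on a quantile of the response need not be linear.

Zhang, Lian and Yu (2020) developed a theory for the single-index quantile model

$$\mathcal Q_\tau(y\mid z)=\eta(z^{\mathrm T}\beta_0) \tag{1}$$

and for its partially linear extension

$$\mathcal Q_\tau(y\mid z,x)=\eta(z^{\mathrm T}\beta_0)+x^{\mathrm T}\alpha_0 . \tag{2}$$

They allow $z\in\mathbb R^p$ and $x\in\mathbb R^q$ to be ultra-high dimensional. The number of relevant covariates in the index may diverge, while the link $\eta$ stays in a fixed Hölder ball. For identifiability they use a theorem of Lin and Kulasekera (2007), which requires a convex support with an interior point.

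Binary covariates violate this requirement. However, $s$ of them can produce $2^s$ index values in a range of length at most $2\sqrt s$, and a link from a fixed Hölder ball has little freedom on so fine a set. We therefore ask: *how accurately does the conditional quantile determine $\beta_0$ as $s$ diverges?*

Two heuristic answers suggest themselves. The average spacing of the index values suggests a radius of $2^{-rs}$. Treating these values as independent random points, and looking for the most crowded ones, suggests $2^{-(r+1)s}$. We prove that the correct base is the constant $\Lambda_r$ of the abstract, which lies strictly between $2^r$ and $2^{r+1}$.

The difficulty caused by discrete covariates is classical; see Bierens and Hartog (1988), Ichimura (1993) and Horowitz (1998). Komarova (2013) obtained sharp bounds for binary choice models and studied them as the support of one regressor becomes dense. Chen and Lee (2019) characterized identified sets for monotone index models, and Khan et al. (2023) studied estimation in partially identified discrete response models. In high dimension, Ai et al. (2014) and Goldstein and Wei (2019) gave error bounds that allow sign covariates. Their bounds contain a term that does not vanish with $n$ and is at best polynomially small in $s$. We know of no earlier result on the exponential size of the identified set.

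Our problem is also related to random subset sums. The second moment method for number partitioning goes back to Karmarkar et al. (1986). Borgs et al. (2009) proved Poisson statistics near a fixed location, and Chen et al. (2022) established the scale $3^s$ for coincidences between two subset sums. We need the tightest groups of $t+1$ sums over all locations, which raises three difficulties. (i) Such groups may be affinely dependent, as are the corners of a parallelogram, and dependence makes closeness cheaper. (ii) One group constrains one direction, whereas all $s-1$ directions must be constrained at once. (iii) For fractional $r$, the extremal groups have two different scales.

We resolve (i) with an inequality of Kupavskii and Weltge (2022) from the theory of 2-level polytopes. For (ii), we compute a matrix second moment precisely enough to show that the single unconstrained direction accounts for all of it. For (iii), we maximize a weighted entropy of the kind McMullen (1984) used for self-affine carpets.

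Section 2 treats the identified set, and Section 3 treats estimation. Section 4 gives numerical values and Section 5 concludes. All lemmas and proofs are in the Supplementary Materials.

## 2. Identification with a Diverging Number of Relevant Covariates

### 2.1 The Setting

Let $z\in\{-1,1\}^p$ and $\beta_0=(\beta^{\mathrm T},0^{\mathrm T})^{\mathrm T}$, where $\beta$ is a unit vector in $\mathbb R^s$. We let $s\to\infty$, with $p\ge s$ and $q$ arbitrary. Fix $r\ge2$, and put $t=\lceil r\rceil$ and $v=r-t+1\in(0,1]$. Define

$$\|g\|_r=\max_{0\le j<t}\|g^{(j)}\|_\infty+\sup_{u\ne u'}\frac{|g^{(t-1)}(u)-g^{(t-1)}(u')|}{|u-u'|^{v}},\qquad \mathcal H=\{g:\|g\|_r\le L\}.$$

The *identified set* $\mathcal I$ consists of the pairs $(b,a)\in\mathbb R^p\times\mathbb R^q$ with $\|b\|=1$ such that, for some $g\in\mathcal H$,

$$g(z^{\mathrm T}b)+x^{\mathrm T}a=\eta(z^{\mathrm T}\beta_0)+x^{\mathrm T}\alpha_0\quad\text{almost surely}.$$

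No sparsity is imposed on $b$ or $a$. Since the sign of the index is a convention, we measure the radius by

$$D_s=\sup_{(b,a)\in\mathcal I}\operatorname{dist}(b,\beta_0),\qquad \operatorname{dist}(b,\beta_0)=\min_{\pm}\|b\pm\beta_0\| .$$

### 2.2 The Identified Set and Its Asymptotic Properties

We use three conditions.

**(C1)** Every point of $\{-1,1\}^p$ has positive probability. The vector $x$ is bounded, and $E\operatorname{Cov}(x\mid z)$ is nonsingular.

**(C2)** The link $\eta$ is fixed, is neither constant nor periodic, and satisfies $\|\eta\|_r<L$.

**(C3)** The vector $\beta$ is uniformly distributed on the unit sphere of $\mathbb R^s$.

Condition (C1) permits arbitrarily strong dependence among the binary covariates. Some bound on the norm of the link is essential, because otherwise every $b$ with distinct index values would fit. Condition (C3) gives a meaning to "most coefficient vectors." It places no restriction on the competitors $b$.

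**Theorem 1.** *Under (C1)–(C3), the following hold as $s\to\infty$.*

*(i) With probability tending to one, every $(b,a)\in\mathcal I$ has $a=\alpha_0$, and $b$ has the same support as $\beta_0$.*

*(ii) $D_s^{1/s}\to1/\Lambda_r$ in probability, where $\Lambda_r=(2^t-2)2^v+3^v$.*

The limit does not depend on $\eta$, $L$, $\tau$, $p$, $q$ or the law of the covariates.

For integer $r$ the constant has a simple explanation. A divided difference over $r+1$ nearby index values removes the unknown link and leaves a constraint on $\beta$. Whether the values are close depends only on the differences between the $r+1$ covariate vectors. Each coordinate has $2^{r+1}$ sign patterns, and the two constant patterns give the same differences. This leaves $2^{r+1}-1$ possibilities.

**Remark 1.** If $\eta$ has period $P$, adding $P$ to one coefficient leaves the quantile unchanged. After rescaling, this gives a distant member of $\mathcal I$ when $L$ is large. The proof shows that Theorem 1 also holds for nonconstant periodic links, such as the sine links simulated by Zhang et al. (2020), if competitors must satisfy $\|b\|_\infty\le s^{-1/4}$.

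## 3. Estimation with Ultra-High Dimensional Binary Covariates

### 3.1 The Optimal Exponent

The covariate vectors that determine $D_s$ are exponentially rare. A finite sample must therefore balance the tightness of a group against the number of observations in it. We determine this balance for model (1), with $r$ an integer and $n$ independent observations. We replace (C1) and (C2) by the following conditions.

**(B1)** The vector $z$ is uniform on $\{-1,1\}^p$, and $s^{-1}\log_2n\to\nu\in(2r,\infty)$.

**(B2)** The link belongs to $\mathcal E=\{g:\|g\|_r\le L,\ \min_J g'\ge c_0\}$, where $c_0>0$ and $J$ is a compact interval of positive length. Some member of $\mathcal E$ satisfies both inequalities strictly.

**(B3)** Given $z$, the error $y-\eta(z^{\mathrm T}\beta_0)$ has $\tau$-quantile zero. On $[-c_1,c_1]$ it has a density with values in $[c_1,1/c_1]$ and Lipschitz constant at most $1/c_1$. The constant $c_1>0$ is small enough to admit a shifted standard normal error.

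The error law may otherwise depend on $z$ in any way. Call an exponent $\lambda$ *attainable* if there are estimators $\widehat\beta$, and subsets $\mathcal B_s$ of the sphere with measure tending to one, such that

$$P\{\operatorname{dist}(\widehat\beta,\beta_0)>2^{-\lambda s}\}\to0$$

uniformly over $\beta\in\mathcal B_s$, $\eta\in\mathcal E$ and the error laws in (B3). With $h_2$ the binary entropy, define

$$H(\kappa)=h_2(\kappa)+(1-\kappa)\log_2(2^{r+1}-2),$$

$$\lambda^*(\nu)=\max_{0\le\kappa\le1}\min\Big\{H(\kappa),\ \frac{\nu+H(\kappa)+\kappa-1}{3}\Big\}. \tag{3}$$

We begin with the oracle problem, in which the relevant covariates are known.

**Theorem 2.** *Under (B1)–(B3) with $p=s$, every $\lambda<\lambda^*(\nu)$ is attainable, and no $\lambda>\lambda^*(\nu)$ is attainable.*

The concave function $H$ has maximum $\log_2\Lambda_r$ at $\kappa=1/\Lambda_r$. The function $H(\kappa)+\kappa$ has maximum $r+1$ at $\kappa=2^{-r}$. The maximizer in (3) lies between these two points. Put

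$$\nu_1=2r+3-3\cdot2^{-r},\qquad \nu_2=2\log_2\Lambda_r+1-1/\Lambda_r .$$

Up to a factor $2^{o(s)}$, the optimal error is then

$$\begin{cases}(2^{rs}n)^{-1/3}, & 2r<\nu\le\nu_1,\\[2pt] 2^{-sH(\kappa)},\ \text{where } 2H(\kappa)+1-\kappa=\nu,\ \kappa\in[1/\Lambda_r,2^{-r}], & \nu_1\le\nu\le\nu_2,\\[2pt] \Lambda_r^{-s}, & \nu\ge\nu_2 .\end{cases}$$

The rate approaches $n^{-1/2}$ as $\nu\downarrow2r$. In the last regime it equals the radius of the identified set.

**Theorem 3.** *The conclusion of Theorem 2 remains true if $\log p\le\sqrt n$ and the support of $\beta_0$ is an unknown set of size $s$, with attainability required uniformly over that set.*

### 3.2 An Estimator

Let $\kappa$ attain the maximum in (3), and fix $\gamma\in(r,\lambda^*)$. Lemma 4 below shows that most unit vectors $\beta'$ are *good*. A good vector carries a distribution $\mu$ on groups $z^0,\dots,z^t$ with nearly equal index values, together with divided-difference weights $c_0,\dots,c_t$. For a function $f$ on the cube, set

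$$T_{\beta'}f=E_\mu\Big[A\sum_ic_if(z^i)\Big],\qquad A=\sum_ic_iz^i . \tag{4}$$

We combine differencing, as in Yatchew (1997), with a minimum distance rule in the manner of Yatracos (1985).

**Step 0.** If $p>s$, minimize the empirical check loss over all functions of $s$ coordinates with values in $n^{-1}\mathbb Z\cap[-L,L]$. Keep the selected coordinates.

**Step 1.** Compute the sample $\tau$-quantile $\widehat Q(z)$ in each of the $2^s$ cells.

**Step 2.** Let $\mathcal N$ be a maximal $n^{-1}$-separated set of good vectors. Return a vector $b\in\mathcal N$ for which some $g\in\mathcal H$ satisfies

$$\max_z|g(z^{\mathrm T}b)-\widehat Q(z)|\le s^{-1},\qquad \max_{\beta'\in\mathcal N}\big\|T_{\beta'}\{g(z^{\mathrm T}b)-\widehat Q\}\big\|\le2^{-\gamma s}. \tag{5}$$

If there is none, return an arbitrary unit vector. The procedure uses exhaustive search, and we make no claim of computational efficiency.

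## 4. Numerical Illustration

Table 1 evaluates the formulas above. No simulation is involved.

*Table 1: The base of the identification radius and the boundaries of the estimation regimes.*

| $r$ | $\Lambda_r$ | $2r$ | $\nu_1$ | $\nu_2$ |
|---|---|---|---|---|
| 2 | 7 | 4 | 6.250 | 6.472 |
| 2.5 | 10.217 | – | – | – |
| 3 | 15 | 6 | 8.625 | 8.747 |
| 4 | 31 | 8 | 10.813 | 10.876 |

For $r=2$, the optimal rate is $n^{-7/15}$ at $n=32^s$ and $n^{-4/9}$ at $n=64^s$. The limit $7^{-s}$ is reached at $n\approx88.8^s$. By comparison, a root-$n$ estimator would need $49^s$ observations, and estimating every cell quantile to this accuracy needs $98^s$.

## 5. Conclusion

Binary covariates identify the relevant variables of a smooth single-index quantile model exactly, and they identify typical coefficients to within $\Lambda_r^{-s+o(s)}$. Our results are sharp in the exponent and leave the subexponential factors open. The estimation results cover integer smoothness and model (1). Fractional smoothness in estimation, and covariates with more than two levels, remain to be studied.

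## Supplementary Materials

Constants $C$ do not depend on $s$, and "w.h.p." means with probability tending to one. Points of the cube are called vertices, and entropies are in bits. Under (C2), after negating $\eta$ if necessary, we choose $J$ so that $\min_J\eta'>0$. We write $\underline c$ for this minimum, or for the lower bound in (B2), and $J_0$ for the middle third of $J$.

We use three facts.

**(F1)** Let $w_1,\dots,w_m$ be linearly independent integer vectors, with $m$ fixed. If $b$ is uniform on the sphere or is $N(0,I/s)$, then $P(|b^{\mathrm T}w_j|\le\epsilon_j\text{ for all }j)\le s^C\prod_j\epsilon_j$. Indeed, their Gram determinant is at least one, and the projection of $b$ on their span has density at most $Cs^{m/2}$.

**(F2)** An affine subspace of dimension $m$ contains at most $2^m$ sign vectors, since some $m$ coordinates determine its points.

**(F3)** (Kupavskii and Weltge, 2022, Theorem 1.) If $\mathcal A,\mathcal B\subset\mathbb R^d$ both span $\mathbb R^d$ and $\langle a,b\rangle\in\{0,1\}$ for all $a\in\mathcal A$ and $b\in\mathcal B$, then $|\mathcal A||\mathcal B|\le(d+1)2^d$.

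### S.1 A Preliminary Bound

**Lemma 1.** *Consider sequences of unit vectors $\beta,b$ of any dimension and links $\eta,g\in\mathcal H$, with $\beta^{\mathrm T}b\ge0$ and $\eta'\ge\underline c$ on $J$. Suppose that*

$$\delta=\|\beta\|_\infty\to0,\qquad \Delta=\max_z|g(z^{\mathrm T}b)-\eta(z^{\mathrm T}\beta)|\to0 .$$

*Suppose also that either $\eta$ is fixed and non-periodic, or $\|b\|_\infty\to0$. Then eventually $g'\ge\underline c/2$ on $J$, and $\|b-\beta\|=O(\Delta+\delta^2)$.*

**Proof.** Write $b=\beta\cos\phi+w\sin\phi$, with $\phi\in[0,\pi/2]$ and $w\perp\beta$ a unit vector. For uniform $z$, let $U=z^{\mathrm T}\beta$ and $V=z^{\mathrm T}w$.

Every subsequential limit law of $(U,V)$ has independent components, with $U$ standard normal and $V$ of mean zero and variance one. To see this, delete from $U$ the at most $1/\delta$ terms with $|w_j|>\sqrt\delta$. This changes $U$ by at most $\sqrt\delta$ in $L^2$. Lindeberg's theorem applies to the remaining coordinates of the two sums, whose covariance is at most $\sqrt\delta$ in absolute value. Moments converge by sub-Gaussianity.

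Pass to a subsequence on which this law and $\phi$ converge, and $g,\eta$ converge in $C^1$ on compact sets. The limits satisfy $g(u\cos\phi+a\sin\phi)=\eta(u)$ for all real $u$ and all $a$ in the support of $V$. Since $\eta$ is nonconstant, $\cos\phi\ne0$. Hence $\eta$ is invariant under translation by $(a-a')\tan\phi$ for any two support points $a,a'$.

If $\phi>0$, this contradicts non-periodicity in the first case. In the second case $V$ is normal, so $\eta$ would be constant. Therefore $\phi\to0$, and $g'-\eta'\to0$ uniformly on $J$.

For the rate, take an even Schwartz function $k$ with integral one and Fourier transform supported in $[-1,1]$. Put $k_\delta=\delta^{-1}k(\cdot/\delta)$ and

$$P_0(u)=E\,k_\delta(u-U),\qquad P_1(u)=E\,Vk_\delta(u-U).$$

For $|\omega|\le1/\delta$, the product formula for characteristic functions gives

$$|Ee^{i\omega U}|\le e^{-\omega^2/2},\qquad |EVe^{i\omega U}|\le|\omega|e^{-\omega^2(1-\delta^2)/2}.$$

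By Fourier inversion, $P_0$, $P_1$ and their first two derivatives are uniformly bounded. By dominated convergence, $P_0$ tends uniformly to the normal density $\varphi$, and $P_1$ tends uniformly to zero.

If $\psi$ is bounded and $\psi'$ is $C$-Lipschitz, then $\|\psi*k_\delta-\psi\|_\infty=O(\delta^2)$. Thus

$$E\psi(U)=\int\psi P_0+O(\delta^2),\qquad EV\psi(U)=\int\psi P_1+O(\delta^2).$$

Fix a nonzero smooth $\chi\ge0$ supported in $J$, and set $\Psi=\chi(U)\{VP_0(U)-P_1(U)\}$. With $h=g-\eta$, the last display gives $E\Psi h(U)=O(\delta^2)$. Taylor's formula gives

$$g(z^{\mathrm T}b)-\eta(U)=h(U)+g'(U)V\sin\phi+O\{\phi^2(1+U^2+V^2)\}.$$

Multiply by $\Psi$ and take expectations. Since $\liminf E\Psi g'(U)V\ge(\underline c/2)\int\chi\varphi^2>0$, we get $\phi=O(\Delta+\delta^2+\phi^2)$. The claim follows because $\phi\to0$. ∎

### S.2 Index Values Are Not Too Crowded

Suppose that the values $u_z=z^{\mathrm T}b$, $z\in\{-1,1\}^s$, are distinct. Let $d_j(z)$ be the smaller of $2^{-s}$ and the distance from $u_z$ to the $j$th nearest other value. Put

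$$\pi(z)=d_1(z)\cdots d_{t-1}(z)\,d_t(z)^v .$$

The next lemma is a version of classical smooth interpolation; compare de Boor (1975).

**Lemma 2.** *For any numbers $y_z$, there is a function $h$ with $h(u_z)=y_z$ for all $z$ and $\|h\|_r\le C\max_z|y_z|/\pi(z)$.*

**Proof.** Take a smooth $\chi$ supported in $(-1,1)$ with $\chi(0)=1$. Writing $d_j=d_j(z)$, define

$$h_z(u)=\chi\Big(\frac{u-u_z}{d_t}\Big)\prod_{z':\,0<|u_{z'}-u_z|<d_t}\frac{u-u_{z'}}{u_z-u_{z'}} .$$

The product has at most $t-1$ factors. The function equals one at $u_z$ and vanishes at all other index values. For $0\le j\le t$,

$$\|h_z^{(j)}\|_\infty\le Cd_t^{-j}\prod_{i<t}(d_t/d_i)=Cd_t^{\,r-j}/\pi(z).$$

Hence $\|h_z\|_r\le C/\pi(z)$. If $u$ lies in the support of $h_z$, then $u_z$ is among the $t$ index values nearest to $u$ on one side. So at most $2t$ supports overlap, and $h=\sum_zy_zh_z$ has the stated properties. ∎

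For integer $r$, define

$$I(\gamma)=\min\{\gamma+1-\kappa-H(\kappa):H(\kappa)\ge\gamma\},\qquad\min\emptyset=\infty .$$

**Lemma 3.** *Let $b$ be uniform on the sphere.*

*(a) For every $\epsilon>0$, w.h.p. $\min_z\pi(z)\ge\Lambda_r^{-s}2^{-\epsilon s}$.*

*(b) If $r$ is an integer and $r<\gamma<\gamma'$, then w.h.p. the fraction of vertices with $\pi(z)\le2^{-\gamma's}$ is at most $2^{-sI(\gamma)}$.*

**Proof.** Write $d_j(z)=2^{-s(1+e_j)}$. Truncate each $e_j$ at 2 and round it down to a fixed fine grid containing 0 and 2. Then $e_1\ge\dots\ge e_t\ge0$. Let $k$ be the number of positive $e_j$; the case $k=0$ is harmless.

Let $z^0=z$, let $z^1,\dots,z^k$ give the nearest index values in order, and put $w_j=z^j-z^0$. Let $W\subset\mathbb R^{k+1}$ be the span of $\mathbf 1$ and the $s$ rows $(z_i^0,\dots,z_i^k)$. There are boundedly many possible pairs $(e,W)$, so we may treat each separately.

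The space $W$ determines the linear relations among the $w_j$. Let $m_j$ be the rank of $w_1,\dots,w_j$, and put $m=m_k=\dim W-1$. Let $\bar e$ be the sum of the $e_j$ over those $j$ at which the rank increases. Write the number of sign vectors in $W$ as $2^{m+\ell}$. By (F2), $\ell\le1$.

There are at most $2^{(m+\ell)s}$ tuples with this $W$. By (F1), the expected fraction of vertices with the pair $(e,W)$ is at most

$$s^C2^{s(\ell-1-\bar e)}. \tag{6}$$

The two constant rows give the same differences, so there are at most $(2^{m+\ell}-1)^s$ lists $(w_1,\dots,w_k)$. By (F1) again, w.h.p. the pair occurs only if

$$\bar e\le\log_2(2^{m+\ell}-1)-m\le\ell+\log_2(1-2^{-m-1}). \tag{7}$$

We consider only such pairs from now on. Put $\varrho=\max_{j\le k}j/m_j\ge1$. Summation by parts, with $e_{k+1}=0$, gives

$$\sum_je_j=\sum_j(e_j-e_{j+1})j\le\varrho\sum_j(e_j-e_{j+1})m_j=\varrho\bar e .$$

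*We claim that $\varrho\ell\le1$.* Let $W_j$ be the projection of $W$ on coordinates $0,\dots,j$, and suppose it contains $2^{m_j+\ell_j}$ sign vectors. A vector in $W$ is determined by its projection and $m-m_j$ further coordinates, so $\ell\le\ell_j$. It suffices to prove $\ell_j\le m_j/j$.

Since $\mathbf 1\in W_j$, its sign vectors correspond bijectively to its $0/1$ vectors, and the latter span $W_j$. The $j+1$ coordinate functionals are distinct and nonzero on $W_j$, and they span its dual. Adjoining the zero functional and applying (F3) gives

$$2^{\ell_j}\le2\,\frac{m_j+2}{j+2}.$$

This settles the case $m_j=j$. If $j\ge5$, then $j/(j+2)>\ln2$, so with $a=1-m_j/j$ the right side is at most $2(1-a\ln2)\le2^{1-a}$, as required. By (F2), the remaining cases are $(m_j,j)=(2,3)$ and $(3,4)$. There the number of sign vectors is at most 6 and 13, respectively. Since $\log_2(6/4)<2/3$ and $\log_2(13/8)<3/4$, the claim follows.

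*Case $m<t$.* The claim and (7) give

$$\sum_je_j\le1+\log_2(1-2^{-t}),\qquad \sum_je_j-\bar e\le(\varrho-1)\ell\le1-\ell . \tag{8}$$

The first inequality implies

$$r+e_1+\dots+e_{t-1}+ve_t\le\log_2\{2^v(2^t-1)\}\le\log_2\Lambda_r .$$

*Case $m=t$.* Suppose that $z^0,\dots,z^{t-1}$ agree in exactly $a$ coordinates. The numbers of lists $(w_1,\dots,w_{t-1})$ and $(w_1,\dots,w_t)$ are at most

$$N_0=\binom sa(2^t-2)^{s-a},\qquad N_1=N_0\,2^{s-a}3^a ,$$

respectively. By (F1) and a union bound over $a$, w.h.p. every tuple that occurs satisfies

$$2^{s(t-1+\sum_{j<t}e_j)}\le s^CN_0,\qquad 2^{s(t+\sum_{j\le t}e_j)}\le s^CN_1 .$$

Raise these inequalities to the powers $1-v$ and $v$, and multiply. The binomial theorem gives $N_0^{1-v}N_1^v\le\Lambda_r^s$, so

$$r+e_1+\dots+e_{t-1}+ve_t\le\log_2\Lambda_r+o(1).$$

Since $\Lambda_r<2^{r+1}$, both cases show that w.h.p. no truncation took place. A sufficiently fine grid now proves (a).

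For (b), fix $\gamma''\in(\gamma,\gamma')$. On a fine grid, the vertices in question have $r+\sum_je_j\ge\gamma''$.

If $m<t$, then (8) forces $\gamma<r+1-2^{-r}=H(2^{-r})$, and hence $I(\gamma)\le\gamma-r$. The second inequality in (8) bounds (6) by $s^C2^{-s(\gamma''-r)}$.

If $m=t$, let $\kappa s$ be the number of coordinates in which all $t+1$ vertices agree. There are at most $2^{sH(\kappa)}$ lists of differences, so w.h.p. none with $H(\kappa)<\gamma$ occurs. Each list arises from $2^{\kappa s}$ tuples. Each remaining value of $\kappa$ therefore contributes an expected fraction of at most $s^C2^{s(H(\kappa)+\kappa-1-\gamma'')}$.

All remaining contributions are at most $s^C2^{-s(I(\gamma)+\gamma''-\gamma)}$. Markov's inequality completes the proof. ∎

### S.3 Crowded Values Constrain Every Direction

Let

$$\mathbb V=\Big\{c=(c_0,\dots,c_t):\sum_ic_i=0\Big\},\qquad\mathbb V_0=\{c\in\mathbb V:c_t=0\}.$$

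Let $\xi\in\mathbb R^{t+1}$ be a symmetric random vector whose support consists of zero and all nonconstant sign vectors. Put $\kappa=P(\xi=0)$. For a subspace $V\subset\mathbb V$, let $H_V$ be the entropy of $(c^{\mathrm T}\xi)_{c\in V}$, and define

$$F(V)=H_V-\gamma_1\dim V-(\gamma_0-\gamma_1)\dim(V\cap\mathbb V_0).$$

Call $(\xi,\gamma_0,\gamma_1)$ *admissible* if $\gamma_0\ge\gamma_1>1$ and $F(V)>0$ for every $V\ne0$. Put

$$\gamma=(t-1)\gamma_0+v\gamma_1,\qquad\bar\gamma=(t-1)\gamma_0+\gamma_1 .$$

**Lemma 4.** *Fix an admissible triple and $\epsilon>0$. W.h.p. a uniform unit vector $\beta$ is good in the following sense. It satisfies $\|\beta\|_\infty\le2\sqrt{\log s/s}$, and there is a distribution $\mu$ on tuples $(z^0,\dots,z^t,c)$, with $c\in\mathbb V$ and $\|c\|\le C$, that has three properties.*

*(G1) Every tuple satisfies $\beta^{\mathrm T}z^0\in J_0$, $\max_i|\beta^{\mathrm T}(z^i-z^0)|\le2^{1-s}$, and*

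$$\Big|\sum_ic_ih(\beta^{\mathrm T}z^i)\Big|\le C\|h\|_r2^{-\gamma s}\quad\text{for all }h .$$

*(G2) With $A=\sum_ic_iz^i$, every $\theta\perp\beta$ satisfies*

$$E_\mu(\theta^{\mathrm T}A)^2\ge\tfrac12\|\theta\|^2,\qquad E_\mu\max_i\{\theta^{\mathrm T}(z^i-z^0)\}^2\le\|\theta\|^2\log s .$$

*(G3) Each vertex occurs among $z^0,\dots,z^t$ with probability at most $2^{-s(H_{\mathbb V}+\kappa-\bar\gamma-\epsilon)}$.*

**Proof.** Write $\beta=G/\|G\|$ with $G\sim N(0,I_s)$. W.h.p. $\|G\|=(1+o(1))\sqrt s$ and $\|G\|_\infty\le\sqrt{3\log s}$.

*Step 1: patterns.* A pattern is an $s\times(t+1)$ matrix $Z$ of the following form. For each pair $\pm\sigma$ of nonconstant sign vectors, exactly $\lfloor sP(\xi\in\{\pm\sigma\})\rfloor$ rows belong to that pair. The other rows, of which there are at least $\kappa s$, are zero.

The patterns form one orbit under signed permutations of the rows, and they share the matrix $Z^{\mathrm T}Z$. Choose an isomorphism $M:\mathbb R^t\to\mathbb V$ such that $O_Z=ZM/\sqrt s$ has orthonormal columns. Both $M$ and its inverse are bounded.

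Put $u=Z^{\mathrm T}G/\sqrt s$. Call $Z$ *tight* if

$$|u_i-u_0|\le2^{-\gamma_0s}\quad(i<t),\qquad|u_t-u_0|\le2^{-\gamma_1s}.$$

This says that the standard normal vector $\zeta=O_Z^{\mathrm T}G$ lies in an exponentially small neighborhood $K$ of zero, which is the same for every $Z$. Its probability is $p_0\asymp2^{-\bar\gamma s}$.

Let $e(\zeta)$ be the unit vector for which $c=Me(\zeta)$ is a positive multiple of the divided-difference weights $\{\prod_{j\ne i}(u_i-u_j)^{-1}\}_i$. Since $t\ge2$, these weights annihilate linear functions. Thus $A_Z=Zc$ is orthogonal to $\beta$, and $\|A_Z\|^2=s$. Averaging over all patterns, define

$$X=p_0^{-1}\operatorname{avg}_Z1\{Z\text{ tight}\},\qquad\Sigma=p_0^{-1}\operatorname{avg}_Z1\{Z\text{ tight}\}A_ZA_Z^{\mathrm T}.$$

*Step 2: overlaps.* Let $Z,Z'$ be independent uniform patterns. Put $\Gamma=O_Z^{\mathrm T}O_{Z'}$ and $N=\sqrt s\,\Gamma$.

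Condition on $Z'$ and on the row permutation of $Z$. Then $N$ is a sum of $s$ matrices of size $O(s^{-1/2})$ with independent signs. Over the random permutation, its conditional covariance has mean exactly $I\otimes I$ and entrywise variance $O(1/s)$. Hence $N$ has identity covariance, is uniformly sub-Gaussian, and converges in law to a matrix of independent standard normal entries.

We next show that, for some constant $c_2>0$,

$$E\big[1\{\|\Gamma\|>1/2\}\,P_G(Z,Z'\text{ tight})\big]\le p_0^2e^{-c_2s}. \tag{9}$$

The relation space $\{(c,c')\in\mathbb V^2:Zc=Z'c'\}$ depends only on which pairs of rows occur, so it has boundedly many possible values. Fix one, and let $V$ be its projection on the first factor.

Given $Z'$, this relation determines the restriction of $Z$ to $V$. That restriction is uniform on its orbit, which has at least $s^{-C}2^{sH_V}$ elements by Stirling's formula. The relation therefore has probability at most $s^C2^{-sH_V}$.

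Let $j=\dim V$ and $j_0=\dim(V\cap\mathbb V_0)$. Among the contrasts that define tightness of $Z$, we can choose $t-j$ that are independent modulo $V$, with $t-1-j_0$ of them at scale $2^{-\gamma_0s}$. Apply (F1) to these and to all $t$ contrasts of $Z'$. This gives

$$P_G(Z,Z'\text{ tight})\le s^Cp_0^2\,2^{s\{\gamma_1j+(\gamma_0-\gamma_1)j_0\}} .$$

A relation with $V\ne0$ thus contributes at most $s^Cp_0^22^{-sF(V)}$ to (9). For $V=0$, use the exponentially small probability that $\|\Gamma\|>1/2$. This proves (9).

*Step 3: the second moment.* When $\|\Gamma\|\le1/2$, the joint density of $(O_Z^{\mathrm T}G,O_{Z'}^{\mathrm T}G)$ on $K\times K$, divided by the product of its marginals, equals

$$\det(I-\Gamma^{\mathrm T}\Gamma)^{-1/2}\{1+O(4^{-s})\}=1+\frac{\|N\|_F^2}{2s}+O\Big(\frac{\|N\|_F^4}{s^2}+4^{-s}\Big).$$

With (9), this gives $EX^2\to1$. Since $EX=1$, we have $X\to1$ in probability.

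Let $e,e'$ be independent copies of $e(\zeta)$ given $\zeta\in K$, independent of $N$. Using

$$\langle A_ZA_Z^{\mathrm T}-I,\ A_{Z'}A_{Z'}^{\mathrm T}-I\rangle=(A_Z^{\mathrm T}A_{Z'})^2-s,$$

we obtain

$$E\|\Sigma-XI\|_F^2=E\Big[\Big(s+\tfrac12\|N\|_F^2\Big)\{(e^{\mathrm T}Ne')^2-1\}\Big]+o(1)\longrightarrow1. \tag{10}$$

The term multiplied by $s$ vanishes exactly, because $N$ has identity covariance. The other term tends to half the variance of a squared standard normal, uniformly in $e$ and $e'$.

On the other hand, $\Sigma\beta=0$, so

$$\|\Sigma-XI\|_F^2=X^2+\|\Sigma-X(I-\beta\beta^{\mathrm T})\|_F^2 .$$

Comparing expectations shows that $\|\Sigma-(I-\beta\beta^{\mathrm T})\|\to0$ in probability.

The calculation (10) also holds when $e(\zeta)$ is replaced by a deterministic unit vector. For each $i$, apply it to the unit vector that $M$ maps to a multiple of the contrast between columns $i$ and $0$. The corresponding matrix $\Sigma$ then has operator norm $O_p(1)$. So the uniform distribution on tight patterns satisfies (G2), with constants $1-o_p(1)$ and $O_p(1)$.

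*Step 4: location.* Discard tight patterns with $|u_0|>s^{1/4}$. Given $\zeta\in K$, the variable $u_0$ is normal with mean $o(1)$ and variance at most one. The discarded part of $X$ therefore has expectation at most $e^{-\sqrt s/4}$ for large $s$. Since all the matrices being averaged have norm $s$, (G2) is preserved w.h.p.

In a retained pattern, replace each zero row by $\mathbf 1$ or $-\mathbf 1$. The columns become vertices $z^0,\dots,z^t$. Their differences are unchanged, and $A=A_Z$.

At least $2^{\kappa s-O(s^{3/4})}$ of these fillings have $\beta^{\mathrm T}z^0\in J_0$. Indeed, w.h.p. all but $\kappa s/2$ of the $|G_j|$ exceed a positive constant. Choosing $O(s^{3/4})$ signs greedily brings the partial sum of $G^{\mathrm T}z^0$ within $\|G\|_\infty$ of zero. The remaining part of $\beta^{\mathrm T}z^0$ has variance bounded away from zero and infinity, and summands of size $o(1)$. By the Berry–Esseen theorem, a constant fraction of its sign choices put the total in $J_0$.

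Let $\mu$ choose a retained pattern uniformly, and then one such filling uniformly.

*Step 5: (G1) and (G3).* The nodes $\beta^{\mathrm T}z^i$ are an affine image of the $u_i$, with slope $1+o(1)$. Let $\varsigma\le C2^{-\gamma_1s}$ be their diameter. The $t$th divided difference of $h$ is a difference of two $(t-1)$th divided differences, divided by $\varsigma$. Its absolute value is therefore at most $\|h\|_r\varsigma^{v-1}$.

Its weight at node 0 has absolute value at least $2^{(t-1)\gamma_0s}/(C\varsigma)$, while $|c_0|\le C$. Rescaling the weights to $c$ gives

$$\Big|\sum_ic_ih(\beta^{\mathrm T}z^i)\Big|\le C\|h\|_r2^{-(t-1)\gamma_0s}\varsigma^v\le C\|h\|_r2^{-\gamma s},$$

which proves (G1).

A tuple determines its pattern, and w.h.p. at least $s^{-C}2^{s(H_{\mathbb V}-\bar\gamma)}$ patterns are retained. Each tuple therefore has probability at most $2^{-s(H_{\mathbb V}+\kappa-\bar\gamma)+o(s)}$.

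Finally, choose an integer $m$ with $m+1<m\gamma_1$. By (F1), w.h.p. no $m+1$ affinely independent vertices have index values within $C2^{-\gamma_1s}$ of one another. By (F2), every interval of this length then contains at most $2^{m-1}$ index values. Each vertex thus belongs to boundedly many tuples, which proves (G3). ∎

**Lemma 5.** *(a) There are admissible triples with $\gamma$ arbitrarily close to $\log_2\Lambda_r$.*

*(b) If $r$ is an integer, $0<\kappa<1$ and $r<\gamma<H(\kappa)$, there is an admissible triple with these values of $\kappa$ and $\gamma=\bar\gamma$, and with $H_{\mathbb V}=H(\kappa)$.*

**Proof.** We use the symmetry argument familiar from Harder–Narasimhan filtrations. Entropy is submodular, and $\dim(V\cap\mathbb V_0)$ is supermodular. Hence, when $\gamma_0\ge\gamma_1$,

$$F(V+V')+F(V\cap V')\le F(V)+F(V').$$

The function $F$ takes finitely many values, and by this inequality a sum of minimizers is a minimizer. There is thus a largest minimizer, which is invariant under every coordinate permutation preserving $F$. To prove $F\ge0$, it suffices to check invariant subspaces. Lowering $\gamma_0$ and $\gamma_1$ by the same amount then makes $F$ positive on nonzero subspaces.

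For (b), let $\xi$ be zero with probability $\kappa$ and otherwise uniform on the nonconstant sign vectors. Start from $\gamma_0=\gamma_1=H(\kappa)/r$. All permutations preserve $F$. The only invariant subspaces are $0$ and $\mathbb V$, where $F=0$. Now lower both parameters to $\gamma/r>1$.

For (a), put $\omega=3^v/\Lambda_r$. Give probability $\omega/3$ to each of $0$ and $\pm(1,\dots,1,-1)$, and spread the rest uniformly over the other nonconstant sign vectors. With $B=2^t-2+(3/2)^v$, direct calculation gives

$$H_{\mathbb V_0}=\log_2B-\omega v\log_2\tfrac32,\qquad H_{\mathbb V}-H_{\mathbb V_0}=1+\omega\log_2\tfrac32 .$$

Start from $\gamma_0=H_{\mathbb V_0}/(t-1)$ and $\gamma_1=H_{\mathbb V}-H_{\mathbb V_0}>1$. Then $\gamma=\log_2(2^vB)=\log_2\Lambda_r$.

The inequality $\gamma_0\ge\gamma_1$ is equivalent to $\log_2(B/2^{t-1})\ge r\omega\log_2(3/2)$. It holds because $B/2^{t-1}\ge3/2$ and $r\omega\le\frac32t/(2^t-1)\le1$.

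Permutations of the first $t$ coordinates preserve $F$. Their invariant subspaces are $0$, $\mathbb V_0$, $\mathbb V$ and the line through $(1,\dots,1,-t)$. On the first three, $F=0$. On the line, $F\ge0$ by subadditivity of entropy. Lowering both parameters slightly proves (a). ∎

**Lemma 6.** *Let $\beta$ be good, and let $\eta,g\in\mathcal H$ with $g'\ge\underline c/2$ on $J$. For large $s$, every unit vector $b\in\mathbb R^s$ with $\|b-\beta\|\le s^{-3/4}$ satisfies*

$$\|b-\beta\|\le C\big\|T_\beta\{g(z^{\mathrm T}b)-\eta(z^{\mathrm T}\beta)\}\big\|+C\sqrt s\,2^{-\gamma s},$$

*where $T_\beta$ is defined by (4).*

**Proof.** Write $b=a\beta+\theta$ with $\theta\perp\beta$, so that $\|b-\beta\|\le2\|\theta\|$. Fix a tuple, and put $w_i=z^i-z^0$ and $h(u)=g(au+\theta^{\mathrm T}z^0)$. Then $\|h\|_r\le L$, and $b^{\mathrm T}z^0\in J$ for large $s$. Since $g'$ is Lipschitz,

$$g(b^{\mathrm T}z^i)=h(\beta^{\mathrm T}z^i)+g'(b^{\mathrm T}z^0)\,\theta^{\mathrm T}w_i+O\{2^{-s}|\theta^{\mathrm T}w_i|+(\theta^{\mathrm T}w_i)^2\}.$$

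Multiply by $c_i\,\theta^{\mathrm T}A$, sum over $i$, and average under $\mu$. Using (G1), (G2) and $|\theta^{\mathrm T}A|\le C\sqrt s\|\theta\|$, we get

$$\theta^{\mathrm T}T_\beta\{g(z^{\mathrm T}b)\}\ge\frac{\underline c}{4}\|\theta\|^2-C\sqrt s\,\|\theta\|\big(2^{-\gamma s}+2^{-s}\sqrt s\,\|\theta\|+\|\theta\|^2\log s\big).$$

The last two error terms are $o(\|\theta\|^2)$. Also, (G1) gives $\|T_\beta\{\eta(z^{\mathrm T}\beta)\}\|\le C\sqrt s\,2^{-\gamma s}$. The lemma follows. ∎

### S.4 Proofs of the Theorems

**Proof of Theorem 1.** If $(b,a)\in\mathcal I$, then $x^{\mathrm T}(a-\alpha_0)$ is a function of $z$. Condition (C1) gives $a=\alpha_0$, and hence $g(z^{\mathrm T}b)=\eta(z^{\mathrm T}\beta_0)$ at every vertex. Replacing $(g,b)$ by $(g(-\,\cdot),-b)$ if necessary, assume $b^{\mathrm T}\beta_0\ge0$.

Take a triple from Lemma 5(a). W.h.p. $\beta$ is good. Lemma 1 holds along every sequence of competitors. So, for large $s$, all competitors satisfy $\|b-\beta_0\|\le s^{-3/4}$ and $g'\ge\underline c/2$ on $J$.

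By the central limit theorem, some vertex has $z^{\mathrm T}b\in J_0$. Flipping its $j$th coordinate, for $j>s$, keeps $z^{\mathrm T}b$ in $J$ and does not change $g(z^{\mathrm T}b)$. Since $g$ is strictly increasing on $J$, we have $b_j=0$. Lemma 6 now gives

$$D_s\le C\sqrt s\,2^{-\gamma s},$$

with $\gamma$ arbitrarily close to $\log_2\Lambda_r$. W.h.p. $\min_{j\le s}|\beta_j|\ge s^{-2}$, so no relevant coordinate of $b$ vanishes. This proves (i) and the upper bound in (ii).

For the lower bound, let $\mathcal R_\phi$ rotate each of the coordinate planes $(1,2),(3,4),\dots$ of $\mathbb R^s$ through the angle $\phi=\Lambda_r^{-s}2^{-2\epsilon s}$. Then $b=\mathcal R_\phi\beta$ is uniform on the sphere, and w.h.p. $\phi/2\le\operatorname{dist}(b,\beta)\le\phi$.

Put $y_z=\eta(z^{\mathrm T}\beta)-\eta(z^{\mathrm T}b)$, so that $|y_z|\le L\sqrt s\,\phi$. By Lemmas 2 and 3(a), w.h.p. these values have an interpolant with $\|h\|_r\le C\sqrt s\,2^{-\epsilon s}$. Then $g=\eta+h$ belongs to $\mathcal H$, and $g(z^{\mathrm T}b)=\eta(z^{\mathrm T}\beta)$ for all $z$. Hence $D_s\ge\phi/2$, and $\epsilon$ is arbitrary. ∎

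**Proof of Theorem 2.** Taking $\kappa=2^{-r}$ in (3) shows that $\lambda^*>r$. Also $\lambda^*\le(\nu+r)/3<\nu/2$.

*Attainability.* Let $\kappa$ attain the maximum in (3), and choose $\gamma\in(\max\{r,\lambda\},\lambda^*)$. Then $\gamma<H(\kappa)$. For small $\epsilon$,

$$\nu+H(\kappa)+\kappa-1>3\gamma+\epsilon. \tag{11}$$

Use Lemmas 4 and 5(b) to define good vectors, and let $\mathcal B_s$ be the set of these vectors. Note that $|\mathcal N|\le(3n)^s$.

Put $Q(z)=\eta(z^{\mathrm T}\beta)$ and $m=n2^{-s}$. W.h.p. every cell contains $n_z\ge m/2$ observations. Condition on these counts. We can write $\widehat Q(z)-Q(z)=F_z^{-1}(U_z)$, where $F_z$ is the error distribution in the cell and $U_z$ is the $\lceil\tau n_z\rceil$th of $n_z$ uniform order statistics.

The $U_z$ are independent, and $|EU_z-\tau|\le C/m$. By Hoeffding's inequality, $U_z-EU_z$ is sub-Gaussian with variance parameter $C/m$. So w.h.p. $\max_z|U_z-\tau|\le s/\sqrt m$, and (B3) gives

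$$\widehat Q(z)-Q(z)=\frac{U_z-EU_z}{F_z'(0)}+O(s^2/m)\quad\text{for all }z.$$

Each coordinate of $T_{\beta'}f$ has the form $\sum_za_zf(z)$, with $\sum_z|a_z|\le C$. By (G3), $\max_z|a_z|\le C\mu^*$, where $\mu^*=2^{-s(H(\kappa)+\kappa-\gamma-\epsilon)}$. Thus $\sum_za_z^2\le C\mu^*$. A union bound over the $s|\mathcal N|=e^{O(s^2)}$ coordinates shows that, w.h.p.,

$$\max_{\beta'\in\mathcal N}\|T_{\beta'}(\widehat Q-Q)\|\le s^3\big(\sqrt{\mu^*/m}+1/m\big)=o(2^{-\gamma s}).$$

The last step uses (11) and $\gamma<\nu-1$.

Choose $\beta'\in\mathcal N$ within $1/n$ of $\beta$. The preceding bounds show that $(\eta,\beta')$ satisfies (5) w.h.p. For any pair $(g,b)$ satisfying (5), the function $f=g(z^{\mathrm T}b)-\eta(z^{\mathrm T}\beta')$ then obeys

$$\max_z|f(z)|\le2/s,\qquad\|T_{\beta'}f\|\le2^{1-\gamma s}.$$

Since $\|b\|_\infty\to0$, Lemma 1 applies after a possible change of sign. Lemma 6 then gives $\operatorname{dist}(b,\beta)\le C\sqrt s\,2^{-\gamma s}\le2^{-\lambda s}$ for large $s$. All bounds are uniform over the stated classes.

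*Impossibility.* Let $\lambda^*<\gamma<\gamma'<\gamma''<\lambda$. By (3), $H(\kappa)\ge\gamma$ implies $3\gamma>\nu+H(\kappa)+\kappa-1$. Hence

$$2\gamma+I(\gamma)\ge\nu .$$

Take $\eta$ satisfying the inequalities in (B2) strictly, and put $b=\mathcal R_\phi\beta$ with $\phi=2^{-\gamma''s}$. For any sets $\mathcal B_s$ of measure tending to one, we can choose $\beta$ so that both $\beta$ and $b$ lie in $\mathcal B_s$, their distance is at least $\phi/2$, and $b$ satisfies the conclusion of Lemma 3(b).

Apply Lemma 2 with $y_z=\eta(z^{\mathrm T}\beta)-\eta(z^{\mathrm T}b)$ when $\pi(z)>2^{-\gamma's}$, and with $y_z=0$ otherwise. Then $\|h\|_r\to0$, so $g=\eta+h\in\mathcal E$ for large $s$. The two quantile functions differ by at most $L\sqrt s\,\phi$, and they differ on a fraction at most $2^{-sI(\gamma)}$ of the vertices.

With shifted normal errors, the Kullback–Leibler divergence between the two samples is at most

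$$Cns\phi^22^{-sI(\gamma)}\le2^{-2(\gamma''-\gamma)s+o(s)}\to0 .$$

By Pinsker's inequality, their total variation distance tends to zero. Since $\phi/2>2\cdot2^{-\lambda s}$ for large $s$, no estimator attains accuracy $2^{-\lambda s}$ w.h.p. under both. ∎

**Proof of Theorem 3.** The lower bound is inherited from Theorem 2. For the upper bound, remove from $\mathcal B_s$ the vectors with $\min_j|\beta_j|<s^{-2}$, which have vanishing measure.

The class in Step 0 has log-cardinality at most $s\log p+2^s\log(2Ln+1)=O(s\sqrt n)$. For any member $f$, the difference between the check losses of $f$ and $Q$ is at most $2L$ in absolute value. By Hoeffding's inequality, w.h.p. all empirical excess losses are within $n^{-1/5}$ of their expectations.

A function that differs from $Q$ by $d$ at $z$ has conditional excess loss $\int_0^d\{F_z(u)-\tau\}\,du$. By (B3), this is at least $d^2/C$ when $|d|\le2L$. If $f$ omits a relevant coordinate $j$, then

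$$E(f-Q)^2\ge E\operatorname{Var}\{Q\mid z_k,\ k\ne j\}\ge\beta_{0j}^2/C\ge s^{-4}/C,$$

because the index lies in $J_0$ with probability bounded away from zero. In contrast, rounding $Q$ gives a member of the class with excess loss at most $1/n$. So Step 0 selects the true support w.h.p.

Given the relevant coordinates, the error law is a mixture of laws satisfying (B3), and it therefore satisfies (B3) itself. On the event of correct selection, the estimator coincides with that of Theorem 2. ∎
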